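# VirMeZO: Zeroth-Order Fine-tuning of Ternary Models without Storing Latent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order fine-tuning of a ternary language model accumulates its updates in full-precision latent weights, which are several times larger than the model. Existing remedies either change the optimizer, as TerMeZO does by training a sparse subset of the weights, or rebuild the latent weights from random seeds, which takes time $dT$ after $T$ steps on $d$ parameters. We prove that neither compromise is necessary. We construct VirMeZO, an implementation of full-parameter MeZO that treats the initial model as read-only, uses $\tilde O(T)$ bits of writable memory, and produces each perturbed model in time $\tilde O(d+T)$. For every loss and every quantizer, the joint law of all loss values and the final model is within total variation distance $\delta$ of that of MeZO. The costs are polylogarithmic in $1/\delta$, and no smoothness or cryptographic assumption is needed. The result extends to momentum and evolution strategies. We also show that $\Omega(T)$ bits are necessary, and that replaying prescribed independent perturbations requires either $\Omega(d-T)$ bits or $\Omega(dT)$ time. The main tool is a random matrix with nearly linear-time multiplication that no one-pass algorithm with linear memory can distinguish from a Gaussian matrix.

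## 1 Introduction

MeZO (Malladi et al., 2023) fine-tunes a language model from loss evaluations alone. It perturbs the weights by a Gaussian vector, measures the change in loss, and moves along the same vector. The vector is regenerated from a seed whenever it is needed, so the optimizer stores nothing beyond the weights.

This advantage disappears for BitNet models (Ma et al., 2024), whose weights lie in $\{-1,0,1\}$. A single update is much too small to change a typical ternary weight, so the updates are accumulated in a full-precision latent copy. Sifaou et al. (2026) measured 6.28 GB for MeZO on a model whose inference takes 1.24 GB. Their method, TerMeZO, keeps latent values only for the fraction $\rho_0$ of weights nearest to a quantization boundary. It tracks full-parameter MeZO closely in experiments. However, its state still grows linearly with the number of parameters $d$, and its convergence bound does not say that it learns what MeZO learns.

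This leaves open whether full-parameter fine-tuning needs the latent weights in memory at all. After $T$ steps they have the form
$$w_T=w_0+\sum_{t\le T}g_tz_t,$$
where the $z_t$ come from seeds and the $g_t$ are scalars. In practice $T$ is of order $10^4$ to $10^5$, while $d$ exceeds $10^9$, so the scalars take almost no space. The obstacle is time. Rebuilding $w_T$ costs $dT$ operations, and this has to be done for every forward pass.

We show that this cost can be reduced to nearly $d$ without changing the distribution of the result. Rebuilding $w_T$ is a multiplication by the matrix whose columns are the perturbations, and we replace that matrix by one that can be multiplied quickly. Standard fast matrices do not preserve the distribution. For example, a loss can notice that Hadamard perturbations have entries of equal magnitude, or that circulant perturbations repeat their entries. More generally, a fast matrix has far fewer degrees of freedom than a Gaussian matrix, and the optimizer probes it adaptively through a discontinuous loss.

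Our starting point is that the training loop has a short memory. On any block of coordinates, it reads the perturbations once and retains only the current latent weights of that block and the past loss values. It is therefore enough to fool one-pass algorithms with that much memory, and we do so unconditionally.

Our contributions are as follows:

- We give an implementation of MeZO and related methods with $\tilde O(T)$ bits of writable memory and $\tilde O(d+T)$ time per evaluation. For every loss, its outcome has the same law as the original up to a prescribed error (Theorem 1).
- We construct a random $n\times n$ matrix that can be applied in time $\tilde O(n+S)$ and looks Gaussian to every one-pass test with $S$ bits of memory (Theorem 2).
- We prove that the memory bound is optimal up to logarithmic factors, and that the speedup is impossible if the perturbations are prescribed (Theorem 3).

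## 2 Background and Related Work

**Fine-Tuning without Latent Weights.** QuZO (Zhou et al., 2025) updates quantized weights by stochastic rounding, and QZO (Shang et al., 2026) trains only the quantization scales. Sifaou et al. (2026) report that both fall well short of MeZO on ternary reasoning tasks. ECO (Nikdan et al., 2026) removes the master weights in first-order training but keeps a momentum buffer. Infer-ZO (Li and Ding, 2026) keeps the base model read-only by using low-rank perturbations. None of these methods is shown to reproduce full-parameter MeZO.

**Seed Replay.** Encoding updates by seeds and scalars is standard (Salimans et al., 2017; Malladi et al., 2023). To limit the cost of decoding, Qin et al. (2024) restrict the perturbations to a finite pool. Closest to our purpose, QES (Xu et al., 2026) rebuilds the quantization residual by replaying a window of recent steps. Its time grows linearly with the window, and older residuals are discarded. Fast structured matrices have been used for exploration (Choromanski et al., 2018) and for training in random subspaces (Li et al., 2018). VirMeZO also trains in a fast random subspace. The new point is that the subspace can be chosen so that no loss detects it.

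**Pseudorandom Matrices.** Vaikuntanathan and Zamir (2025) and Braverman and Newman (2025) introduced trapdoored matrices, which are fast and look random to polynomial-time tests under hardness conjectures. Unconditionally, Pillai et al. (2026) show that $\tilde O(nk^2)$ steps of Kac's walk fool polynomials of degree $k$. Products of random permutations, signs and fixed transforms also appear in fast dimension reduction (Ailon and Chazelle, 2009) and in unitary designs (Metger et al., 2024). We need degree larger than $n$ at cost $\tilde O(n)$, so we prove the required estimate directly.

**Generators for Bounded Space.** The generator of Nisan (1992) is commonly used to compress random matrices in streaming algorithms (Indyk, 2006). It shortens the description of the matrix but gives no fast multiplication. We adapt the "bounded independence plus noise" method of Haramaty et al. (2018) and Forbes and Kelley (2018) to Gaussian inputs. As in Kane (2014), we remove the noise by a geometrically weighted sum. That step is linear over the reals, so it preserves fast multiplication.

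*Table 1: Costs after $T$ steps, excluding the forward pass.*

| Method | Trainable state | Time per evaluation | Relation to MeZO |
|---|---|---|---|
| MeZO | $d$ words | $O(d)$ | reference |
| Full seed replay | $T$ words | $O(dT)$ | identical |
| TerMeZO | $\rho_0d$ words and a mask | $O(d)$ | different optimizer |
| **VirMeZO** | $\tilde O(T)$ bits | $\tilde O(d+T)$ | same law up to $\delta$ |

## 3 VirMeZO

**Register Methods.** We consider optimizers that keep $r$ vectors in $\mathbb R^d$, called registers, and update them linearly. The registers are the columns of $V_t\in\mathbb R^{d\times r}$, with $V_0=0$ and $r\le T$. In round $t=1,\dots,T$, the method draws $z_t\sim\mathcal N(0,I_d)$ and computes
$$
V_t=V_{t-1}A_t+z_ta_t^\top,\qquad
x_t=\operatorname{rd}_t(w_0+V_tc_t),\qquad
y_t=F_t(x_t,y_1,\dots,y_{t-1})\in\{0,1\}^b. \tag{1}
$$
The coefficients $A_t\in\mathbb R^{r\times r}$ and $a_t,c_t\in\mathbb R^r$ are arbitrary functions of the earlier answers $y_1,\dots,y_{t-1}$. The map
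$$\operatorname{rd}_t(v)=2^{-p}\lfloor 2^pv+u_t\rfloor$$
is stochastic rounding at machine precision $p\ge1$, with fresh $u_t$ uniform on $[0,1)^d$. We assume that $\|w_0\|_\infty$, $\|a_t\|$, $\|c_t\|$ and the norms of all products $A_{s+1}\cdots A_t$ are at most $2^p$. The *outcome* is $(y_1,\dots,y_T,x_T)$, where the last query $x_T$ represents the final model.

The functions $F_t$ are arbitrary. They may also be random, as with minibatches or sampled rollouts, provided that they are independent of the perturbations and the rounding. For BitNet, $F_t$ computes the layer thresholds from $x_t$, ternarizes the appropriate coordinates, and returns the minibatch loss as a $b$-bit number.

MeZO is a register method with $r=2$. One register holds the displacement $w-w_0$, and the other holds the current perturbation $z$. Two consecutive rounds query $w\pm\epsilon z$. The next round adds the resulting multiple of $z$ to the displacement and overwrites $z$. Averaging several perturbations per step takes one more register, and so does momentum. Evolution strategies with standardized rewards also need only $O(1)$ registers. A fixed sparsity mask is handled by letting $d$ count the trainable coordinates.

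**Cost Model.** The vector $w_0$ is read-only. As in MeZO, random bits can be regenerated on demand and are modeled as independent. We count all writable memory, including workspace. We do not count the evaluation of $F_t$ or the choice of the coefficients, since any implementation performs these. Given a target error $\delta\in(0,1/2)$, the notation $\tilde O$ hides a fixed power of
$$\Lambda=p+\log_2(dTrb/\delta).$$

**The Perturbation Matrix.** Let $N$ be a large power of two and $R=2^{21}$. Let $H$ be the orthogonal $N\times N$ Walsh–Hadamard matrix and $D$ a diagonal matrix of random signs. Set $U=HDH$. Divide the coordinates into *cells* of size $R$. One *layer* is
$$\Theta=\Gamma\,\Pi\,U\,\Pi'\,\Gamma', \tag{2}$$
where $\Pi,\Pi'$ are uniformly random signed permutations, and $\Gamma,\Gamma'$ act on each cell by independent Haar orthogonal matrices. A layer can be applied in $O(N\log N)$ operations.

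Let $W,W'$ each be a product of $L$ layers. Let $B$ be bidiagonal, with independent entries $\chi_N,\dots,\chi_1$ on the diagonal and $\chi_{N-1},\dots,\chi_1$ below it. Define
$$X=WBW'^\top,\qquad \rho=\tfrac1{10},\qquad \beta=\sqrt{1-\rho^2}. \tag{3}$$
Finally, take copies $X_0,\dots,X_{J-1}$ of $X$ and let
$$Y=\text{the top-left }n\times n\text{ corner of }\ \rho\sum_{j=0}^{J-1}\beta^jX_j. \tag{4}$$
The matrix $D$ is shared throughout (4), and all other choices are independent. Appendix C sets $N$, $L$ and $J$.

**VirMeZO.** If $Z$ is the $d\times T$ matrix with columns $z_t$, then (1) gives
$$V_t=ZC_t,\qquad C_t=C_{t-1}A_t+e_ta_t^\top\in\mathbb R^{T\times r},\qquad C_0=0. \tag{5}$$
VirMeZO stores $C_t$ in place of $V_t$, so the latent weights are virtual. It divides the rows of $Z$ into blocks of size $n=Tb$ and fills each block with the first $T$ columns of an independent copy of $Y$. To produce a query, it regenerates the factors of one copy at a time, applies them to $C_tc_t$, and passes the resulting coordinates on. Appendix A gives the pseudo-code.

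## 4 Equivalence Analysis

**Theorem 1.** *For every register method and every $\delta\in(0,1/2)$, VirMeZO has the following properties.*

1. *It uses $\tilde O(rTb)$ bits of writable memory.*
2. *It outputs the coordinates of each query, in order, in time $\tilde O(rd+rTb+r^2T)$. The same query can be output again at the same cost.*
3. *For every $w_0$ and all $F_1,\dots,F_T$, the law of its outcome is within total variation distance $\delta$ of the law of the outcome of* (1).

*In particular, for MeZO with $b,p=O(\log d)$, $T\le d$ and $\delta=d^{-10}$, the memory is $T\operatorname{polylog}d$ and the time per evaluation is $d\operatorname{polylog}d$.*

The proof is in Appendix B. Three consequences are worth noting.

- Every probabilistic statement about the loss curve or the final model of MeZO holds for VirMeZO, with its probability changed by at most $\delta$. This covers convergence theorems. It also covers test accuracy on tasks for which no convergence theorem is known.
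- The construction does not depend on the loss, the architecture or the quantizer. In particular, it needs no assumption that a mask captures the gradient, such as Assumption 3 of Sifaou et al. (2026).
- The fine-tuned MeZO model is determined by $w_0$, the seeds and the $T$ numbers $C_Tc_T$. A device or federated client can expand this description in time $\tilde O(d+T)$, where ordinary replay takes $dT$.

Theorem 1 rests on a property of the matrix (4). An *$S$-bit one-pass test* reads the real entries of a matrix once, in a fixed order. Between entries it keeps one of $2^S$ states, and at the end it outputs a number in $[0,1]$ determined by its state. Its transitions are arbitrary measurable functions and may depend on the position. Throughout, $G$ denotes an independent standard Gaussian array of the appropriate size.

**Theorem 2.** *Let $n,S\ge2$, $\zeta\in(0,1/2)$ and $\lambda=\log_2(nS/\zeta)$. The parameters in* (4) *and a number $\sigma\in(0,\zeta]$ can be chosen so that every $S$-bit one-pass test $f$ satisfies*
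$$|\mathbb Ef(Y+\sigma G)-\mathbb Ef(G)|\le\zeta.$$
*Moreover, $\mathbb EY_{ij}^2\le1$, and $Y$ can be applied to a vector in $O((n+S+\lambda)\lambda^8)$ arithmetic operations. The same bound holds for the number of entries needed to describe its factors.*

The proof is in Appendix C. The term $\sigma G$ is used only in the analysis. It is far below machine precision, and VirMeZO never generates it.

## 5 Memory-Footprint Analysis

Suppose that fine-tuning starts from a deployed ternary model. Then $w_0$ consists of the scaled ternary weights, with optional sub-threshold offsets generated from a seed, together with the model's full-precision parameters. It needs no storage beyond the model. One sweep through a query computes the layer thresholds, and a second sweep supplies the ternarized weights to the forward pass. For MeZO with $b=O(\log d)$, Theorem 1 therefore gives
$$M_{\text{VirMeZO}}=M_{\text{inference}}+\tilde O(T). \tag{6}$$
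The overhead is $o(d)$ whenever $T$ is smaller than $d$ by a sufficiently large polylogarithmic factor.

The next theorem shows that the overhead in (6) is essentially necessary. It also shows why Theorem 1 concerns laws and not individual sample paths. Here the ternary quantizer $Q$ has fixed thresholds $\pm1$. An implementation *keeps $M$ bits* if, after training, it outputs the final ternary model using $M$ bits of writable state, the read-only $w_0$ and its random source, with no further access to the loss.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $T$ and all $d\ge T$.*

1. *There is a setting of $T$-step ternary MeZO, with $b,p=O(\log T)$, in which any implementation that is within total variation distance $1/20$ for every loss keeps at least $cT$ bits.*
2. *Let $w_T=\mathbf 1+\eta Zs$, where $\eta>0$, $Z$ is a standard Gaussian $d\times T$ matrix, and $s\in\{\pm1\}^T$ may depend on $Z$. This includes MeZO with sign updates. Suppose that an implementation keeps $M$ bits, then reads at most $dT/4$ entries of $Z$, and outputs $Q(w_T)$ with probability at least $1/2$. Then $M\ge cd-T-2$.*

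The proof is in Appendix D.

## 6 Conclusion

**Summary.** Full-parameter zeroth-order fine-tuning of a quantized model does not require a stored latent accumulator. For $T\le d$, the writable memory needed to reproduce $T$ steps of MeZO is $T$ bits up to polylogarithmic factors. This amount is attained with nearly linear time per step, uniformly over all losses.

**Limitations.** The result is asymptotic. Our proof gives $O(\Lambda^9)$ arithmetic operations per weight with very large constants, so it does not establish a speedup at present model sizes. The theorem removes the accumulator but does not compress the initial point. A run that starts from pretrained full-precision latent weights must still read them, although sequential read-only access suffices. Nonlinear coordinatewise updates, such as clipping, Adam's second moments and TerMeZO's shrinking mask, are not of the form (1).

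**Perspectives.** The main practical question is whether a few layers and a few summands in (4) already suffice. The main theoretical question is whether nonlinear optimizer state can be removed at the same cost.

## Appendix A. VirMeZO: Pseudo-code

**Input:** read-only $w_0$, a register method, and an error $\delta$.

1. Set $n=Tb$ and $C=0\in\mathbb R^{T\times r}$. Assign a seed to each block of $n$ coordinates.
2. For $t=1,\dots,T$:
   1. Obtain $A_t,a_t,c_t$ from the earlier answers.
   2. Set $C\leftarrow CA_t+e_ta_t^\top$. Set $v=Cc_t$, padded with zeros to length $n$.
   3. For each block $I$, regenerate the factors of its matrix $Y_I$, output $\operatorname{rd}_t((w_0)_I+Y_Iv)$, and discard the factors. Ignore the surplus rows of the last block.
   4. Record the answer $y_t$.

## Appendix B. Proof of Theorem 1

Condition on any randomness in the $F_t$. Put $p'=\lceil C_1\Lambda\rceil$ and $\zeta=2^{-p'}$, where $C_1$ is a large absolute constant. Apply Theorem 2 with this $\zeta$ and with
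$$n=Tb,\qquad S=Tb+nr(2p'+2).$$
Then $\lambda=O(\Lambda)$. Let $\mathbf Y$ be the $d\times T$ matrix assembled from the independent blocks.

Write $\mathcal A(Z)$ for the outcome of (1) with perturbation matrix $Z$. By (5), VirMeZO in exact arithmetic produces $\mathcal A(\mathbf Y)$. Let $\mathcal A'$ be the variant that, after each update, rounds every register entry to a multiple of $\zeta$ and clips it to $[-1/\zeta,1/\zeta]$. Each register entry of $\mathcal A'$ fits in $2p'+2$ bits. We compare consecutive terms of the sequence
$$\mathcal A(G),\qquad\mathcal A'(G),\qquad\mathcal A'(\mathbf Y+\sigma G),\qquad\mathcal A(\mathbf Y).$$

*The outer comparisons.* Let $\Xi=4\sqrt{dT/\delta}$. By Chebyshev's inequality and a union bound, each of $G$ and $\mathbf Y$ has all entries bounded by $\Xi$, except with probability $\delta/16$.

Fix $Z$ and $Z'$ with entries satisfying $|Z_{it}|\le\Xi$ and $|Z_{it}-Z'_{it}|\le\zeta\Xi$. Run $\mathcal A(Z)$ and $\mathcal A'(Z')$ with the same rounding variables $u_t$. As long as their answers agree, the two runs use the same coefficients. Each round then adds an error of norm at most $\zeta(2^p\Xi+\sqrt r)$ to each row of the registers, and later rounds amplify it by at most $2^p$. The register entries are at most $2^{O(\Lambda)}$, with an implied constant independent of $C_1$, so no clipping occurs when $C_1$ is large. The unrounded queries therefore differ in each coordinate by at most
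$$\xi=T2^{2p}(2^p\Xi+\sqrt r)\,\zeta.$$

Two numbers at distance at most $\xi$ are rounded differently with probability at most $2^p\xi$. Since $u_t$ is fresh, this remains true conditionally on the past. Hence the outcomes differ with probability at most $dT2^p\xi$, which is at most $\delta/8$ for large $C_1$. We apply this with $(Z,Z')=(G,G)$ and with $(Z,Z')=(\mathbf Y,\mathbf Y+\sigma G)$. Together, the two outer comparisons cost at most $7\delta/16$.

*The middle comparison.* Replace the blocks of $G$ by those of $\mathbf Y+\sigma G$ one at a time. Fix a block $I$, all perturbation entries outside $I$, all the $u_t$, and a set $\mathcal E$ of outcomes. We claim that the indicator of $\mathcal A'\in\mathcal E$ is an $S$-bit one-pass test of the entries in $I$.

The test reads these entries column by column. Its state consists of the answers so far and the register rows indexed by $I$, which take at most $S$ bits. On reading $Z_{it}$, it updates row $i$, using coefficients determined by the stored answers. The register rows outside $I$ are functions of the stored answers and the fixed entries. At the end of column $t$, the state therefore determines all of $x_t$, and hence $y_t$. After column $T$ it determines the outcome. This proves the claim.

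By Theorem 2, each replacement changes the probability of $\mathcal E$ by at most $\zeta$. Averaging over the fixed variables and summing over the blocks bounds the middle comparison by $d\zeta\le\delta/8$.

*Finite arithmetic and cost.* Each factor of $Y$ is orthogonal or bidiagonal. The factors are built from signs, permutations, Haar matrices of constant size and $\chi$ variables. Standard samplers produce these to accuracy $2^{-C\Lambda}$, except with probability $2^{-C\Lambda}$, in $\operatorname{poly}(\Lambda)$ time per coordinate, for any fixed $C$ (Devroye, 1986).

Orthogonal factors do not amplify numerical errors. Each bidiagonal factor has norm $2^{O(\Lambda)}$ outside an event of probability $2^{-C\Lambda}$. Errors in the recursion (5) are amplified by at most $2^p$. Words of $O(\Lambda)$ bits therefore give all unrounded queries and all $u_t$ to accuracy $\zeta$, except with probability $\delta/8$. By the rounding argument above, these errors change the outcome with probability at most $\delta/8$. The total error is less than $\delta$.

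By Theorem 2, one block takes time and workspace $\tilde O(n+S)=\tilde O(rTb)$. There are $\lceil d/n\rceil$ blocks, and the workspace is reused. The matrix $C_t$ takes $\tilde O(rT)$ bits and is updated in time $\tilde O(r^2T)$. This gives the stated costs. $\square$

## Appendix C. Proof of Theorem 2

We first show that a layer contracts traceless tensors (Lemmas 1 and 2). It follows that $X$ fools polynomials of nearly linear degree (Lemma 3). With added noise, it then fools one-pass tests (Lemma 4). The sum (4) removes almost all of the noise.

### C.1 Notation and Standard Facts

Let $\ell=\log_2N\ge32$. For functions of real variables, $\|\cdot\|_q$ is the $L^q$ norm under the standard Gaussian measure. We use the following facts.

**(F1)** (Rudelson and Vershynin, 2006, Lemma 3.5.) Let $h_1,\dots,h_N\in\{\pm1\}^N$, let $\varepsilon_j$ be independent signs, and let $m\ge2$. Write $h^I$ for the restriction of $h$ to $I$. Then
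$$\mathbb E\max_{|I|\le m}\Big\|\sum_j\varepsilon_jh_j^I(h_j^I)^\top\Big\|\le C\sqrt m\,\log m\,\log N\,\max_{|I|\le m}\Big\|\sum_jh_j^I(h_j^I)^\top\Big\|^{1/2}.$$

**(F2)** (Talagrand's inequality; see Ledoux, 1996.) A convex $a$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8a^2)}$.

**(F3)** (Bidiagonalization; see Dumitriu and Edelman, 2002.) If $O,O'$ are independent Haar orthogonal matrices and $B$ is as in (3), then $OBO'^\top$ is a standard Gaussian matrix.

**(F4)** (See O'Donnell, 2014, Chapter 11.) The operator $f\mapsto\mathbb Ef(\rho\,\cdot+\beta G)$ multiplies the degree-$j$ Hermite component of $f$ by $\rho^j$. A polynomial $P$ of degree $j$ satisfies $\|P\|_4\le3^{j/2}\|P\|_2$.

### C.2 Contraction of One Layer

Call $U$ *$k_0$-spread* if each of its submatrices with at most $k_0$ rows and at most $k_0$ columns has norm at most $2^{-12}$. Below, $c_0>0$ is a sufficiently small absolute constant and $1\le k_0\le c_0N/\ell^4$.

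**Lemma 1.** *The matrix $U=HDH$ is $k_0$-spread with probability at least $1-e^{-c_0N/k_0}$.*

*Proof.* Each such submatrix lies in a principal submatrix of size at most $2k_0$. Its norm is therefore at most
$$\Phi(D)=\sup_v\Big|\sum_jD_{jj}(Hv)_j^2\Big|,$$
where $v$ ranges over unit vectors with at most $2k_0$ nonzero entries. Applying (F1) to the rows of $\sqrt NH$ gives $\mathbb E\Phi\le C\ell^2\sqrt{k_0/N}\le2^{-13}$. The function $\Phi$ is convex, with Lipschitz constant at most $\sup_v\|Hv\|_\infty\le\sqrt{2k_0/N}$. Now apply (F2) with $t=2^{-13}$. $\square$

A tensor in $(\mathbb R^N)^{\otimes k}$ is *traceless* if its contraction over every pair of positions vanishes. The traceless tensors form a subspace $\mathcal H_k$ that is invariant under the orthogonal group.

**Lemma 2.** *Fix a $k_0$-spread $U$. For $1\le k\le k_0$, the operator $\mathbb E\,\Theta^{\otimes k}$ has norm at most $2^{-k/\ell}$ on $\mathcal H_k$.*

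*Proof.* The averages $\bar\Gamma=\mathbb E\,\Gamma^{\otimes k}$ and $\bar\Pi=\mathbb E\,\Pi^{\otimes k}$ are orthogonal projections that preserve $\mathcal H_k$, and
$$\mathbb E\,\Theta^{\otimes k}=\bar\Gamma\,\bar\Pi\,U^{\otimes k}\,\bar\Pi\,\bar\Gamma.$$

Index tensors by words in $[N]^k$. A word partitions the positions $[k]$ into *clusters* of equal letters. Call a tensor *invariant* if it lies in the range of $\bar\Pi$. The entries of an invariant tensor depend only on the partition, and they vanish unless all clusters have even size.

Call a cluster a *pair* if it has size two, and *large* if it has size at least four. Put $s=\lceil k/\ell\rceil$. Among the words whose clusters all have even size, define three sets:

- $E_1$ contains the words with at least $k/8$ pairs.
- $E_2$ contains the words with at least $s$ large clusters.
- $E_3$ contains the words in neither $E_1$ nor $E_2$.

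Write $1_E$ for the coordinate projection onto a set $E$ of words. We control $E_1$ by tracelessness, $E_2$ by the cell rotations, and $E_3$ by $U$.

*Step 1: every invariant traceless $\psi$ satisfies $\|1_{E_1}\psi\|\le16^{-s}\|\psi\|$.*

Assume $\|\psi\|=1$. For a partition $\pi$ into even clusters, let $\psi_\pi$ be the common entry on its words. The total squared mass of these words is
$$\mu(\pi)=N(N-1)\cdots(N-|\pi|+1)\,\psi_\pi^2.$$
Let $e$ be a pair of $\pi$. For another cluster $I$, let $\pi_{e,I}$ be the partition obtained by merging $e$ with $I$. Contracting the two positions of $e$ gives
$$(N-|\pi|+1)\psi_\pi+\sum_{I\in\pi\setminus\{e\}}\psi_{\pi_{e,I}}=0.$$
Apply Cauchy–Schwarz with weights $|I|$, which sum to at most $k$. Since $N-|\pi|+1\ge N/2$, we obtain
$$\mu(\pi)\le\frac{2k}N\sum_{I\in\pi\setminus\{e\}}\frac{\mu(\pi_{e,I})}{|I|}. \tag{7}$$

Let $m_j$ be the mass of the partitions with exactly $j$ pairs, with $m_{-1}=0$. Sum (7) over these partitions and over their $j$ pairs. A partition on the right has $j-1$ or $j-2$ pairs. Each of its clusters of size $a\ge4$ arises from $\binom a2$ choices of $e$, and so contributes weight $\binom a2/(a-2)\le a$. These weights sum to at most $k$. Thus
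$$jm_j\le\frac{2k^2}N(m_{j-1}+m_{j-2}).$$

For $j\ge k/16$, the tails $t_j=\sum_{i\ge j}m_i$ consequently satisfy $t_j\le(64k/N)\,t_{j-2}$. Starting from $j=\lceil k/8\rceil$, we can apply this inequality $\lfloor k/32\rfloor+1\ge s$ times. Hence $\|1_{E_1}\psi\|^2\le(64k/N)^s\le16^{-2s}$.

*Step 2: $\|1_{E_2}\bar\Pi\bar\Gamma\|\le2\cdot16^{-s}$.*

The projections $1_{E_2}$ and $\bar\Pi$ commute. Taking adjoints, it suffices to bound $\|\bar\Gamma\psi\|$ for an invariant unit tensor $\psi$ supported on $E_2$.

For any word, let $f$ be the number of cells that receive at least four positions. Let $h$ be the number of these cells in which all the positions carry the same letter. Let $E$ be the set of words with
$$h\ge h_0:=\max(f/3,\,s/2).$$
We show that $\psi$ is concentrated on $E$, and that $\bar\Gamma$ is small on $E$.

Draw a word with probability equal to its squared entry in $\psi$. Given its partition, the letters of the clusters are uniformly random and distinct. Reveal them one at a time, and count a *collision* whenever a letter falls in a cell that is already occupied. Each collision has conditional probability at most $2kR/N$. By the binomial tail bound and $k/s\le\ell$, the probability of at least $s/4$ collisions is at most
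$$(8eR\ell k/N)^{s/4}\le16^{-2s}.$$
Suppose instead that there are $a<s/4$ collisions and $g\ge s$ large clusters. At most $2a$ clusters share a cell with another cluster, so $h\ge g-2a\ge g/2$. Also $f\le g+a\le5g/4$. The word therefore lies in $E$, and we conclude that $\|\psi-1_E\psi\|\le16^{-s}$.

Next, fix the assignment of positions to cells. The corresponding subspace is preserved by $\bar\Gamma$ and $1_E$, and $f$ is constant on it. This subspace is a tensor product over the cells, and $\bar\Gamma$ acts on it as a product of projections $\bar\Gamma_\nu$. For a cell $\nu$ with $j\ge4$ positions, let $P_\nu$ project onto the span of its $R$ tensors $e_i^{\otimes j}$. If $v$ is uniform on the unit sphere of $\mathbb R^R$, then
$$\|\bar\Gamma_\nu P_\nu\bar\Gamma_\nu\|\le\operatorname{tr}(P_\nu\bar\Gamma_\nu)=R\,\mathbb Ev_1^j\le R\,\mathbb Ev_1^4=\frac3{R+2}.$$

Put $\alpha=R/3$. Multiplication by $\alpha^h$ is the product of the operators $\mathrm{Id}+(\alpha-1)P_\nu$ over these $f$ cells. Each factor has norm at most $2$ after compression by $\bar\Gamma_\nu$. Since $1_E\preceq\alpha^{h-h_0}$, on this subspace we have
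$$\|\bar\Gamma1_E\|^2=\|\bar\Gamma1_E\bar\Gamma\|\le2^f\alpha^{-h_0}\le(24/R)^{h_0}\le(24/R)^{s/2}\le16^{-2s}.$$
The subspaces for different assignments are orthogonal, so this bound holds on the whole space. Hence $\|\bar\Gamma\psi\|\le2\cdot16^{-s}$.

*Step 3: $\|1_{E_3}U^{\otimes k}1_{E_3}\|\le16^{-s}$.*

In a word of $E_3$, more than $3k/4$ positions lie in large clusters, and there are at most $s-1$ such clusters. For $\Sigma\subset[N]$ of size $s-1$ and $I\subset[k]$ of size greater than $3k/4$, let $E_{\Sigma,I}$ be the set of words whose letters on $I$ belong to $\Sigma$. These sets cover $E_3$, and there are at most $N^{s-1}2^k\le4^k$ of them.

The operator $1_{E_{\Sigma,I}}U^{\otimes k}1_{E_{\Sigma',I'}}$ is a tensor product of $k$ contractions. At least $|I\cap I'|\ge k/2$ of the factors equal $1_\Sigma U1_{\Sigma'}$. Since $U$ is $k_0$-spread, the operator has norm at most $2^{-6k}$.

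Partition $E_3$ into at most $4^k$ parts, each contained in one of the covering sets. Then $1_{E_3}U^{\otimes k}1_{E_3}$ is a block matrix with at most $4^k$ block rows and columns, and each block has norm at most $2^{-6k}$. Its norm is at most $4^k2^{-6k}=16^{-k}\le16^{-s}$.

*Conclusion.* Let $\phi,\phi'\in\mathcal H_k$ be unit tensors, and set $\psi=\bar\Pi\bar\Gamma\phi$ and $\psi'=\bar\Pi\bar\Gamma\phi'$. Both are invariant and traceless. By Steps 1 and 2, each is within $3\cdot16^{-s}$ of its projection onto $E_3$. Step 3 then gives
$$|\langle\psi',U^{\otimes k}\psi\rangle|\le7\cdot16^{-s}\le2^{-k/\ell}.\qquad\square$$

### C.3 From Tensors to Polynomials

**Lemma 3.** *Fix a $k_0$-spread $U$. Let $0<\kappa\le1$ and $L=\lceil\ell\log_2(2N/\kappa)\rceil$. Then every polynomial $P$ of degree at most $k_0$ satisfies*
$$|\mathbb EP(X)-\mathbb EP(G)|\le\kappa\|P\|_2. \tag{8}$$

*Proof.* The orthogonal complement of $\mathcal H_k$ is spanned by the images of the adjoints of the contraction maps. These adjoints are equivariant maps from tensors of order $k-2$. By induction, every irreducible constituent of a tensor power of order at most $k_0$ occurs in some $\mathcal H_k$ with $k\le k_0$. Here we work over $\mathbb C$, and $\mathcal H_0$ is the trivial representation.

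By Lemma 2 and the independence of the layers, an irreducible representation $\pi$ occurring in $\mathcal H_k$ satisfies
$$\|\mathbb E\pi(W)\|\le2^{-Lk/\ell}\le(\kappa/2N)^k.$$
The squared dimensions of the distinct constituents of $\mathcal H_k$ sum to at most $N^{2k}$. Summing over the nontrivial constituents of $\mathcal H_1,\dots,\mathcal H_{k_0}$ gives
$$\Delta:=\sum_{\pi\ne1}\dim(\pi)\,\|\mathbb E\pi(W)\|_{\mathrm{HS}}^2\le\sum_{k\ge1}(\kappa/2)^{2k}\le\kappa^2/3.$$

Fix $B$ and put $\varphi_B(O,O')=P(OBO'^\top)$. This function has degree at most $k_0$ in each argument. It is therefore a combination of products of matrix coefficients of the representations above and the trivial one. By Schur orthogonality, the functions $\sqrt{\dim\pi}\,\pi_{ij}$ are orthonormal under Haar measure. Cauchy–Schwarz in the product basis gives
$$|\mathbb E\varphi_B(W,W')-\mathbb E\varphi_B(O,O')|^2\le\big((1+\Delta)^2-1\big)\,\mathbb E\varphi_B(O,O')^2\le\kappa^2\,\mathbb E\varphi_B(O,O')^2,$$
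where $O,O'$ are independent Haar matrices. Averaging over $B$ and using Jensen's inequality and (F3) proves (8). $\square$

### C.4 From Polynomials to One-Pass Tests

The telescoping identity in the next proof is the Gaussian counterpart of Proposition 6.1 of Forbes and Kelley (2018). A function of a single real input can have unbounded degree, which we handle with an additional Taylor approximation.

**Lemma 4.** *Let $K\ge1$. Suppose that a random vector $X\in\mathbb R^m$ satisfies* (8), *with $\kappa\le1$, for all polynomials of degree at most $4K$. Then every $S$-bit one-pass test $f$ satisfies*
$$|\mathbb Ef(\rho X+\beta G)-\mathbb Ef(G)|\le\kappa+8m\,4^S2^{-K}.$$

*Proof.* Let $P$ have degree at most $2K$. Applying (8) to $P^2$ and using (F4) gives
$$\mathbb E|P(X)|\le\big(\|P\|_2^2+\|P\|_4^2\big)^{1/2}\le2\cdot3^K\|P\|_2. \tag{9}$$

Put $\omega=2^S$. Let $\mathsf T_i(x_i)$ be the $\omega\times\omega$ stochastic transition matrix of the test at position $i$ on input $\rho x_i+\beta G_i$. Let $q_0$ be the row vector indicating the initial state, and set $q_i=q_0\mathsf T_1\cdots\mathsf T_i$. Then
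$$\bar f(x):=\mathbb Ef(\rho x+\beta G)=q_m(x)\,o$$
for some $o\in[0,1]^\omega$.

Use the superscripts $<$ and $\ge$ for the Hermite components of degree less than $K$ and at least $K$. Each entry of $q_i$ is the noise operator applied to an indicator function. By (F4), each entry of $q_i^<$ has norm at most $1$, and each entry of $q_i^\ge$ has norm at most $\rho^K$. Define
$$\mathsf R_i=q_{i-1}^<\mathsf T_i-q_i^<=q_i^\ge-q_{i-1}^\ge\mathsf T_i.$$
The second expression shows that each entry of $\mathsf R_i$ has norm at most $2\omega\rho^K$. The first expression telescopes:
$$q_m-q_m^<=\sum_{i=1}^m\mathsf R_i\mathsf T_{i+1}\cdots\mathsf T_m.$$
Stochastic matrices do not increase the $\ell_1$ norm of a row vector. Therefore, at every point,
$$|\bar f-\bar f^<|\le\sum_{i=1}^m\sum_{v=1}^\omega|\mathsf R_{i,v}|. \tag{10}$$

We now bound the right side by absolute values of polynomials. An entry of $\mathsf T_i$ has the form $x\mapsto\mathbb E\,\iota(\rho x+\beta g)$, where $\iota$ is an indicator and $g\sim\mathcal N(0,1)$. Its $K$th derivative equals
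$$(\rho/\beta)^K\,\mathbb E[\iota(\rho x+\beta g)\,\mathrm{He}_K(g)],$$
where $\mathrm{He}_K$ is the monic Hermite polynomial. This is at most $(\rho/\beta)^K\sqrt{K!}$ in absolute value. Let $\widetilde{\mathsf T}_i$ be the Taylor polynomial of $\mathsf T_i$ at zero of degree $K-1$. Its entrywise error is at most $|e(x_i)|$, where
$$e(x)=\frac{(\rho/\beta)^Kx^K}{\sqrt{K!}},\qquad\|e\|_2^2=\frac{(2K-1)!!}{99^KK!}\le(2/99)^K\le7^{-2K}.$$

The entries of $\widetilde{\mathsf R}_i=q_{i-1}^<\widetilde{\mathsf T}_i-q_i^<$ are polynomials of degree less than $2K$, and
$$|\mathsf R_{i,v}-\widetilde{\mathsf R}_{i,v}|\le\sum_{v'=1}^\omega|e(x_i)\,q^<_{i-1,v'}|.$$
Each product on the right is a polynomial of degree less than $2K$. Its two factors depend on disjoint variables, so its norm is at most $7^{-K}$. It follows that $\|\widetilde{\mathsf R}_{i,v}\|_2\le3\omega7^{-K}$. Thus $|\mathsf R_{i,v}|$ is bounded everywhere by a sum of absolute values of polynomials of degree less than $2K$, whose norms total at most $4\omega7^{-K}$.

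By (9) and (10),
$$\mathbb E|\bar f(X)-\bar f^<(X)|\le8m\omega^2(3/7)^K.$$
Finally, $\|\bar f^<\|_2\le1$ and $\mathbb E\bar f^<(G)=\mathbb Ef(G)$. Hence (8) gives $|\mathbb E\bar f^<(X)-\mathbb Ef(G)|\le\kappa$, and the lemma follows. $\square$

### C.5 Completing the Proof

Set
$$J=\Big\lceil\frac{\log\zeta}{\log\beta}\Big\rceil,\qquad\sigma=\beta^J,\qquad\kappa=\frac\zeta{3J},\qquad K=\Big\lceil2S+\log_2\frac{24Jn^2}\zeta\Big\rceil,\qquad k_0=4K.$$
Then $J=O(\lambda)$ and $k_0=O(S+\lambda)$. Let $N$ be the least power of two above $C_2(n+S+\lambda)\lambda^4$, and take $L$ as in Lemma 3. We have $\ell\le\log_2C_2+O(\lambda)$. A sufficiently large absolute constant $C_2$ therefore ensures that $\ell\ge32$, that $k_0\le c_0N/\ell^4$, and that Lemma 1 fails with probability at most $\zeta/3$.

Condition on a $k_0$-spread $U$. Then the $X_j$ are independent, and we restrict each to its top-left $n\times n$ corner. Define
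$$Y_j=\rho\sum_{i<j}\beta^iX_i.$$
Given $Y_j$, the function $x\mapsto f(Y_j+\beta^jx)$ is again an $S$-bit one-pass test. Lemmas 3 and 4, with $m=n^2$, give
$$|\mathbb Ef(Y_{j+1}+\beta^{j+1}G)-\mathbb Ef(Y_j+\beta^jG)|\le\kappa+8n^24^S2^{-K}\le\frac{2\zeta}{3J}.$$
Summing over $j<J$ and adding the failure probability for $U$ proves the error bound.

For the second moment, fix any $U$. A uniformly random signed permutation of a unit vector has mean zero and covariance $I/N$, and independent orthogonal maps preserve these properties. So each entry of $X$ has mean zero and second moment $\mathbb E\|B\|_{\mathrm{HS}}^2/N^2=1$. Consequently $\mathbb EY_{ij}^2=1-\beta^{2J}\le1$.

Finally, $L=O(\lambda^2)$. Applying $Y$ takes $O(JLN\ell)=O((n+S+\lambda)\lambda^8)$ operations, and its factors are described by $O(JLN)$ entries. $\square$

## Appendix D. Proof of Theorem 3

*Part 1.* Let $m=\lfloor T/200\rfloor$. For $\mu\in\{\pm1\}^m$, consider the loss
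$$F_\mu(x)=-\sum_{i\le m}\mu_iQ(x_i).$$
Run MeZO from $w_0=\mathbf 1$ with perturbation scale $\epsilon=1/T$, learning rate $2\epsilon T^{-8}$ and precision $p=\lceil8\log_2T\rceil$. Here $z_t$ denotes the perturbation of step $t$.

With probability $1-O(1/T)$, we have $T^{-3}\le|z_t(i)|\le T$ for all $t\le T$ and $i\le m$. On this event, each of the first $m$ latent weights stays within $T^{-5}$ of $1$, whereas $T^{-4}\le\epsilon|z_t(i)|\le1$. The two queried ternary values in coordinate $i$ therefore differ by $\operatorname{sign}z_t(i)$. Hence
$$w_T(i)=1+T^{-8}\xi_i,\qquad\xi_i=\sum_{t\le T}z_t(i)\sum_{j\le m}\mu_j\operatorname{sign}z_t(j).$$

The variable $\mu_i\xi_i$ has mean $T\sqrt{2/\pi}$ and variance at most $Tm$. By Chebyshev's inequality, it exceeds half its mean except with probability $2\pi m/T<0.04$. For large $T$, the $i$th final ternary weight of MeZO thus equals $(1+\mu_i)/2$ with probability at least $0.95$. For the implementation, the same holds with probability at least $0.9$.

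Now choose $\mu$ uniformly and independently of the random source. Fano's inequality, applied to each coordinate, gives
$$M\ge I(\mu;\text{state}\mid\text{random source})\ge m\,(1-h_2(0.1))\ge m/2,$$
where $h_2$ is the binary entropy.

*Part 2.* The output $Q(w_T)$ determines the signs of all the entries of $Zs$. Fix a value of the state, a vector $s\in\{\pm1\}^T$ and any auxiliary randomness. The output procedure is then a decision tree that reads at most $dT/4$ entries of $Z$. We bound the probability that this fixed tree outputs all the signs of $Zs$, for an unconditioned Gaussian $Z$.

The values $s_tZ_{it}$ read from row $i$, in the order in which they are read, can be generated as an initial segment of a sequence of $T$ independent standard Gaussians. The sequences for different rows are independent. By Kolmogorov's inequality, the partial sums of one such sequence exceed $3\sqrt T$ in absolute value with probability at most $1/9$. By Hoeffding's inequality, this happens in at most $d/4$ rows, except with probability $e^{-\Omega(d)}$.

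At every leaf of the tree, at least $d/2$ rows have at least $T/2$ unread entries. Outside the exceptional event, there are therefore at least $d/4$ rows in which the read part of $(Zs)_i$ is at most $3\sqrt T$ in absolute value and the unread part has variance at least $T/2$. Given the entries read, the unread parts are independent centered Gaussians. Each of these signs is predicted correctly with probability at most $\Pr(\mathcal N(0,1)\le3\sqrt2)<1$, independently of the others.

The fixed tree thus succeeds with probability at most $2\cdot2^{-cd}$. A union bound over the $2^{M+T}$ choices of the state and of $s$ gives $1/2\le2^{M+T+1-cd}$, which is the claim. $\square$
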